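\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pp}{\mathsf{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\avg}{avg}

\title{\bf The Price of Blind Actuator Placement\\ in Linear System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

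\begin{abstract}
Under singular noise, the difficulty of identifying a linear system depends on the directions in which it is actuated. These directions have to be chosen before the dynamics are known, and we study what this costs. Consider the bounded, non-explosive systems of dimension $n$ for which some $r$ input directions, together with the noise, give a $T$-step controllability Gramian of at least $K^{-2}I$. Let $n^{\Omega(1)}\le T\le n/(2r)$ and $2\le K\le\poly(n)$, so that a learner who knows these directions needs polynomially many samples. We show that a learner who must commit to $m$ directions in advance needs $e^{\Omega(T)}$ samples when $m=r$, even with randomization and adaptive inputs of bounded energy. When $m>r$ and $r/(m-r)\le n^{o(1)}$, the minimax sample complexity at fixed accuracy and confidence is
\[
(K^2T)^{(1+o(1))\frac{r}{m-r}+O(1)}.
\]
Learning is polynomial if and only if $m/r$ stays above a constant larger than one. The hard instances are built from delay lines, and need no weak coupling. The matching upper bound is attained by a dense Gaussian input matrix and least squares. It rests on a new comparison between the Gramian of a random input matrix and that of the best one.
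\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem of estimating the matrix $A$ from one trajectory of
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+Bu_k+Hw_k,
\end{equation}
with state $x_k$, input $u_k$ and noise $w_k$. When the noise is isotropic and the system is non-explosive, least squares needs a number of samples that is polynomial in the dimension~\cite{simchowitz}; see~\cite{survey} for a survey. Tsiamis and Pappas~\cite{TP} showed that this fails for singular noise. Along a chain of weakly coupled states the excitation fades geometrically, and every algorithm needs exponentially many samples. They also studied upper bounds that are exponential in the controllability index. These were developed in~\cite{TZMMP} for systems whose staircase form has couplings bounded away from zero.

The last experiment in~\cite{TP} suggests a remedy: actuators are added to a chain until it becomes easy to learn. Their positions, however, are chosen with the chain in view. In an identification problem the chain is part of what is unknown. So it is natural to ask whether a system that is easy to learn with \emph{some} $r$ actuators remains easy when the actuators are placed blindly.

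Existing results do not answer this question. Active identification optimizes the signal $u_k$ for a given $B$~\cite{wagenmaker,ito}. Actuator design optimizes $B$ for a known $A$~\cite{olshevsky,summers,trelat}. Sensors can be allocated for an unknown system by moving them between experiments~\cite{zhang}. At the level of ranks, blindness is free: if some $B$ makes a system controllable, then almost every $B$ of the same size does, and similar zero-one laws hold for noiseless identification~\cite{boulle}. The quantitative bounds of~\cite{peng,chen} for random block Krylov matrices concern symmetric $A$, and decay exponentially with the number of blocks.

We show that blindness has a statistical price, and that it is governed by the ratio $r/(m-r)$, where $m$ is the number of blind actuators. The paper makes three contributions.

\noindent\textbf{--Easy systems become hard under blind placement.}
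We construct systems that are well excited by $r$ actuators within $T$ steps, but for which every blind choice of $r$ actuators leads to sample complexity exponential in $T$. For $r=1$ this is exponential in the dimension. With a few spare actuators we obtain a lower bound whose exponent is $r/(m-r)$, until it saturates at $e^{\Omega(T)}$.

\noindent\textbf{--The exponent is sharp.}
For every bounded, non-explosive system that some $r$ actuators excite well, $m>r$ Gaussian actuators attain the same exponent, up to polynomial factors. In particular, $2r$ random actuators always give polynomial complexity, even when the controllability index is of order $n/r$.

\noindent\textbf{--A Gramian bound for random input matrices.}
We bound the least singular value of the Gramian of a Gaussian input matrix in terms of that of any input matrix with fewer columns, at the cost of a polynomially longer horizon. The bound needs no normality, eigenvalue separation or stability margin.

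\textit{\textbf{Notation:}}
We write $X'$ for the transpose, $X^*$ for the conjugate transpose and $\norm{X}$ for the spectral norm. The Gramian is $\Gamma_k(A,B)=\sum_{i<k}A^iBB'(A')^i$. A Gaussian matrix has independent real $\mathcal N(0,1)$ entries. The letters $c,C$, with or without subscripts, denote positive absolute constants. Every $\poly(\cdot)$ has absolute degree and coefficients. The mean over the circle of radius $\varrho$ is $\avg_{|z|=\varrho}$.

\section{Learnability under Blind Placement}\label{sec:formulation}

In~\eqref{eq:system}, let $x_k\in\R^n$ and $x_0=0$, and let the $w_k$ be independent standard Gaussian vectors. The pair $(A,H)$ is unknown, and $H$ may have any rank. The learner chooses $B$ and the inputs. We call the columns of $B$ actuators; they may be arbitrary directions of the state space.

\begin{assumption}\label{ass}
The spectral radius satisfies $\rho(A)\le1$, and $\norm{A},\norm{H}\le M$ for a given $M\ge2$. The learner is restricted to $\norm{B}\le1$ and $\E\norm{u_k}^2\le1$.
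\end{assumption}

\begin{defin}[Excitable systems]\label{def:class}
Let $1\le r\le n$ and $T\ge1$ be integers, and let $K\ge2$. The class $\CC_n(r,K,T)$ consists of the pairs $(A,H)$ satisfying Assumption~\ref{ass} for which there is a matrix $B_\star\in\R^{n\times r}$ with $\norm{B_\star}\le1$ and
\begin{equation}\label{eq:excitable}
\Gamma_T(A,[B_\star\ H])\succeq K^{-2}I_n.
\end{equation}
\end{defin}

A lower bound on the Gramian is the usual sufficient condition for learnability. We use it in the following known form, whose derivation is recalled in Appendix~\ref{app:upper}.

\begin{proposition}[Least squares~\cite{simchowitz,TP}]\label{prop:ls}
Let Assumption~\ref{ass} hold, with $B\in\R^{n\times m}$ and $m\le n$. Suppose that $\Gamma_\tau(A,[B\ H])\succeq\gamma I$ for some $0<\gamma\le1$. With independent inputs $u_k\sim\mathcal N(0,I_m/m)$, least squares achieves $\P(\norm{\hat A_N-A}\ge\epsilon)\le\delta$ once
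\[
N\ge\gamma^{-1}\,\poly(n,\tau,M,1/\epsilon,\log(1/\delta),\log(1/\gamma)).
\]
\end{proposition}

Thus a learner who is handed $B_\star$ needs a number of samples polynomial in $n,K,T$. Our learner is not handed $B_\star$.

\begin{defin}[Blind sample complexity]\label{def:blind}
A blind procedure with $m$ actuators draws a random seed $\omega$, independently of the system and the noise, and fixes $B=B(\omega)\in\R^{n\times m}$. It selects each $u_k$ as a function of $\omega,x_0,\dots,x_k$, and returns an estimate $\hat A_N$ based on $\omega,x_0,\dots,x_N$. It must respect Assumption~\ref{ass} on every system of the class. We denote by $N_m(\epsilon,\delta)$ the least $N\ge1$ for which some blind procedure achieves
\[
\sup_{(A,H)\in\CC_n(r,K,T)}\P(\norm{\hat A_N-A}\ge\epsilon)\le\delta,
\]
where the probability is over the seed and the noise. If there is no such $N$, we set $N_m=\infty$.
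\end{defin}

To see what can go wrong, take the delay line $Ae_j=e_{j+1}$, $Ae_n=0$. Actuating its first state gives $\Gamma_n(A,e_1)=I$. Now actuate it along $b=(b_0,\dots,b_{n-1})'$, and suppose that the polynomial $\sum_jb_jz^j$ has a zero $z_0$ with $|z_0|<1$. The vector $v=(1,z_0,\dots,z_0^{n-1})'$ satisfies, for $k<n$,
\[
|v'A^kb|=\Big|\sum_{j\ge n-k}b_jz_0^{j+k}\Big|\le\sqrt n\,\norm{b}\,|z_0|^n .
\]
So a zero well inside the unit disc makes the Gramian exponentially ill conditioned, and random polynomials tend to have such zeros. Two independent random polynomials, on the other hand, have no common zero. This raises two questions.

\begin{question}\label{q1}
Can some blind procedure with $r$ actuators, or with $r+1$, learn $\CC_n(r,K,T)$ from polynomially many samples for every $r$?
\end{question}

\begin{question}\label{q2}
How many actuators are enough, and how does $N_m$ depend on $m$?
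\end{question}

\section{Too few spare actuators make learning hard}\label{sec:lower}

Our first theorem answers Question~\ref{q1} in the negative.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $0<c<1$ with the following property. Let $n\ge2rT$, $K\ge2$, $\epsilon\le1$ and $\delta\le1/4$.
\begin{enumerate}
\item[(i)] If $m<r$, then $N_m(\epsilon,\delta)=\infty$.
\item[(ii)] If $m=r$ and $T\ge1/c$, then $N_m(\epsilon,\delta)\ge c\,e^{cT}/T^3$.
\item[(iii)] If $r<m\le2r$, then for every $1\le\lambda\le cT$,
\[
N_m(\epsilon,\delta)\ge\frac{c}{K^2T^3}\min\left\{e^{\lambda},\ \Big(\frac{cK^2T}{\lambda}\Big)^{\frac{r}{m-r}}\right\}.
\]
\end{enumerate}
\end{theorem}

The hard systems contain $r$ parallel delay lines of length $T$. Put $d=rT$ and $K_0=K/2$. Split $\xi\in\R^d$ into blocks $\xi^0,\dots,\xi^{T-1}\in\R^r$, and define
\begin{equation}\label{eq:bank}
A_0\xi=(0,\ \xi^0/K_0,\ \xi^1,\ \dots,\ \xi^{T-2}),\qquad B_0u=(u,0,\dots,0).
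\end{equation}
The lines are rotated by an orthogonal matrix $U$. They feed $n-d$ noisy states through a matrix $\Theta\in\R^{(n-d)\times d}$ with orthonormal columns:
\begin{equation}\label{eq:hard}
A=\begin{bmatrix}UA_0U'&0\\ \Theta&0\end{bmatrix},\qquad
H=\begin{bmatrix}0\\ I_{n-d}\end{bmatrix},\qquad
B_\star=\begin{bmatrix}UB_0\\0\end{bmatrix}.
\end{equation}
The device of letting a poorly excited state drive a noisy one comes from~\cite{TP}, and the change of measure follows~\cite{jedra}. The reason for the poor excitation is different. The chain of~\cite{TP} is a strict contraction, so no bounded number of actuators excites it well. In~\eqref{eq:bank} with $K=2$, all couplings equal one and $\Gamma_T(A_0,B_0)=I$.

An input matrix for~\eqref{eq:bank} can be written as an $r\times m$ matrix polynomial $G(z)$, and steering the state amounts to finding a right inverse of $G$. For $m=r$, the zeros of $\det G$ prevent this. For $m>r$ a generic $G$ has full rank everywhere, but the growth of $\det GG^*$ remains an obstruction. The next lemma expresses this. It is a determinant version of the curvature obstruction known from the corona problem~\cite{TW09}.

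\begin{lemma}[Obstruction to right inverses]\label{lem:obstruction}
Let $G$ and $X$ be $r\times m$ and $m\times r$ matrix functions, holomorphic near the disc $|z|\le\varrho$. If $GX=I_r$ and $\norm{XG}\le\beta$ on this disc, then
\[
\avg_{|z|=\varrho}\log\det GG^*-\log\det G(0)G(0)^*\le2(m-r)\log\beta.
\]
\end{lemma}
\begin{proof}
At each point, $XG$ has rank $r$ and acts as the identity on a subspace of codimension $m-r$. By the min-max principle, its $r$ nonzero singular values are at least one, and at most $m-r$ of them exceed one. Their squares are the eigenvalues of $(X^*X)(GG^*)$. Hence
\[
0\le\log\det X^*X+\log\det GG^*\le2(m-r)\log\beta .
\]
By the Cauchy--Binet formula, $\det X^*X$ is a sum of squared moduli of holomorphic functions, so its logarithm is subharmonic. Average the right inequality over the circle, apply the sub-mean value property, and use the left inequality at $z=0$.
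\end{proof}

For a random placement, the left side is roughly $r\log(K^2T)$ when $\varrho$ is close to one. This growth has to be absorbed by only $m-r$ singular values, which explains the exponent. The full proof is in Appendix~\ref{app:lower}.

\begin{remark}[The index does not detect the difficulty]
Fix $(A,H)$ and $m\ge r$. A rank condition that holds for one $B$ holds for almost every $B$. So a Gaussian $B$ almost surely has the smallest controllability index among all $n\times m$ matrices, and this index is no larger than that of $B_\star$. Theorem~\ref{thm:lower} applies to it nonetheless.
\end{remark}

\section{Spare actuators restore learnability}\label{sec:upper}

We now show that delay lines are essentially the worst case.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $r<m\le n$, $\epsilon>0$ and $0<\delta<1$. Then
\[
N_m(\epsilon,\delta)\le\poly(n,K,T,M,1/\epsilon,1/\delta)\,(CK^2T)^{\frac{r}{m-r}}.
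\]
The bound is attained by white noise inputs, least squares, and $B=\Omega/\norm{\Omega}$, where $\Omega$ is an $n\times m$ Gaussian matrix.
\end{theorem}

In particular, whenever one well chosen actuator gives~\eqref{eq:excitable}, two random actuators give polynomial complexity. The dependence on $1/\delta$ is polynomial here, while it is polylogarithmic in the definition of learnability in~\cite{TP}. This difference comes only from the draw of $B$. Together, the two theorems answer Question~\ref{q2}.

\begin{corollary}[Threshold and exponent]\label{cor}
Fix $a>0$, $M\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/4$. Let $n\to\infty$, with $r,m,K,T$ depending on $n$ in such a way that $m\le n$, $\,n^a\le T\le n/(2r)$ and $2\le K\le n^{1/a}$.
\begin{enumerate}
\item[(i)] We have $N_m(\epsilon,\delta)\le n^{O(1)}$ if and only if $\liminf m/r>1$.
\item[(ii)] If $m>r$ and $r/(m-r)\le n^{o(1)}$, then $N_m(\epsilon,\delta)=(K^2T)^{(1+o(1))\frac{r}{m-r}+O(1)}$.
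\end{enumerate}
\end{corollary}

For example, take $r=\lceil\log n\rceil$, $K=2$ and $T=\lfloor n/(2r)\rfloor$. The complexity is at least $e^{\Omega(n/\log n)}$ with $r$ actuators, equals $n^{(1+o(1))\log n}$ with $r+1$, and is polynomial with $\lceil1.01r\rceil$. The middle case lies strictly between the polynomial and exponential regimes of~\cite{TP}.

Theorem~\ref{thm:upper} follows from a statement about Gramians alone.

\begin{theorem}[Gramian of a random input matrix]\label{thm:gramian}
Let $r<m\le n$ and $0<\delta<1$. There is a horizon $\tau\le\poly(n,K,T,M,1/\delta)$ such that, for each $(A,H)\in\CC_n(r,K,T)$, the matrix $B=\Omega/\norm{\Omega}$ satisfies
\[
\smin\big(\Gamma_\tau(A,[B\ H])\big)^{-1}\le\poly(n,K,T,1/\delta)\,(CK^2T)^{\frac{r}{m-r}}
\]
with probability at least $1-\delta$.
\end{theorem}

The proof, in Appendix~\ref{app:gramian}, expresses the random actuators through the good ones. This gives an $r\times m$ matrix polynomial $G$, and we need a holomorphic right inverse of $G$ with small norm. The matrix corona theorem~\cite{fuhrmann,TW05} provides one, but with an exponent proportional to $r$, however large $m$ is. That is enough for a polynomial bound when $r$ is bounded. For general $G$, an exponent of this order cannot be avoided~\cite{treil}.

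Randomness reduces the exponent to $r/(m-r)$. A determinant identity shows that the kernel of $G$, which has dimension $m-r$, has at least \emph{one} direction that obeys the desired bound at each point. We then differentiate the kernel with respect to the Gaussian entries. This turns one good kernel vector into a solution for \emph{every} right-hand side, and the derivative is small with high probability because bounded rational functions have bounded variation. Finally, we glue the solutions by the $\bar\partial$ method of~\cite{hormander}. The exponent has a classical algebraic counterpart: a generic $r\times m$ pencil has $m-r$ Kronecker indices, each within one of $r/(m-r)$~\cite{demmel}.

\section{Conclusion}

Adding actuators can remove the hardness found in~\cite{TP} without any knowledge of the dynamics, provided that some placement excites the system well. In the range of Corollary~\ref{cor}, a constant fraction of spare actuators is necessary and sufficient for polynomial complexity.

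Our bounds do not match when $r/(m-r)$ is so large that the term $e^\lambda$ limits Theorem~\ref{thm:lower}, and for $m=r$ we have proved only a lower bound. We have not optimized the polynomial factors. The upper bound also uses dense actuators, and does not cover placements restricted to individual states.

\appendix
\counterwithin{lemma}{section}
\counterwithin{equation}{section}

\section{Gaussian estimates}\label{app:gauss}

Our random matrices have real coefficients but are evaluated at complex points. This section collects the estimates needed in that situation.

\begin{lemma}[Determinant moments]\label{lem:det}
Let $r\le m$.
\begin{enumerate}
\item[(a)] If $F\in\C^{r\times m}$ has i.i.d.\ columns $f$ with $\E ff^*=\Sigma$, then $\E\det FF^*\le m^r\det\Sigma$.
\item[(b)] If $F=W+Z$, where $W$ is an $r\times m$ Gaussian matrix and $Z\in\C^{r\times m}$ is independent of $W$, then $\E(\det FF^*)^{-1/4}\le(C_0/m)^{r/4}$.
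\end{enumerate}
\end{lemma}
\begin{proof}
(a) Expanding the determinant shows that each $r\times r$ minor has second absolute moment $r!\det\Sigma$. Sum over the $\binom mr$ minors by Cauchy--Binet.

(b) Condition on $Z$. We have $\det FF^*=\prod_ih_i^2$, where $h_i$ is the distance from row $i$ to the span of the earlier rows. Given those rows, $h_i^2=\norm{Q(w+\zeta)}^2$. Here $w$ is a real Gaussian vector, $\zeta$ is fixed, and $Q$ is a Hermitian projection of rank $k\ge m-i+1$. This is a nonnegative quadratic in $w$, so it equals $(w+a)'(\operatorname{Re}Q)(w+a)+b$ with $a$ real and $b\ge0$. The eigenvalues $q_j\ge0$ of $\operatorname{Re}Q$ sum to $k$. Therefore, conditionally,
\[
\E e^{-th_i^2}\le\prod_j(1+2tq_j)^{-1/2}\le(1+2tk)^{-1/2},\qquad t>0.
\]
Integrating against $t^{-3/4}dt$ gives $\E(h_i^2)^{-1/4}\le Ck^{-1/4}$. Multiply these bounds and use $\prod_{i\le r}(m-i+1)\ge(m!)^{r/m}\ge(m/e)^r$.
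\end{proof}

\begin{lemma}[Distance to a complex hypersurface]\label{lem:hyper}
Let $p$ be a nonzero complex polynomial of degree at most $D\ge1$ in $L$ variables, and let $w\in\R^L$ be a Gaussian vector. The probability that $p$ has a complex zero within distance $t$ of $w$ is at most $CD^3\sqrt L\,t$.
\end{lemma}
\begin{proof}
Almost surely $p(w)\ne0$. Fix such a $w$, and suppose that $p(w+\zeta)=0$ with $\norm{\zeta}\le t$. Expand $p(w+\cdot)/p(w)=1+\sum_{k\ge1}p_k$ into homogeneous parts. Then $|p_k(\zeta)|\ge2^{-k}$ for some $1\le k\le D$.

Let $u$ be an independent real Gaussian vector, and write $p_k(u)=\sum_\alpha a_\alpha u^\alpha$. Projection on the Hermite polynomials of degree $k$, followed by Cauchy--Schwarz, gives
\[
\E|p_k(u)|^2\ge\sum_\alpha\alpha!\,|a_\alpha|^2\ge\frac{k!\,|p_k(\zeta)|^2}{\norm{\zeta}^{2k}}\ge(2t)^{-2k}.
\]
The Carbery--Wright inequality~\cite{CW} states that $\P\big(|q(u)|\le\theta^k(\E q(u)^2)^{1/2}\big)\le Ck\theta$ for every nonzero real polynomial $q$ of degree at most $k$. Apply it to the real or the imaginary part of $p_k$, whichever has the larger second moment, with $\theta$ a small multiple of $1/D$. With probability at least $3/4$ we get $|p_k(u)|\ge(c/(Dt))^k$.

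The number $p_k(u)$ is the $k$th coefficient of the polynomial $y\mapsto p(w+yu)/p(w)=\prod_j(1-y/y_j)$. So its modulus is at most $(D/\min_j|y_j|)^k$. Also $\norm{u}\le2\sqrt L$ with probability at least $3/4$. Hence, with probability at least $1/2$ over $u$, the following event $\mathcal E$ occurs: the complex line $w+\C u$ contains a zero of $p$ within distance $t_1=CD^2\sqrt L\,t$ of $w$.

It remains to bound the unconditional probability of $\mathcal E$. Condition on $u$ and on the component of $w$ orthogonal to $u$. The line is then fixed, and almost surely it contains at most $D$ zeros of $p$. The remaining coordinate of $w$ is a standard real Gaussian. So $\P(\mathcal E)\le Dt_1$, and the probability in the statement is at most $2Dt_1$.
\end{proof}

\begin{lemma}[Uniform full rank]\label{lem:rank}
Let $m>r$, let $Z(z)$ be a fixed $r\times m$ matrix polynomial of degree at most $T$, and let $W$ be a Gaussian matrix. Then
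\[
\P\Big(\inf_{z\in\C}\smin(W+Z(z))<t\Big)\le Cr^7T^3t .
\]
\end{lemma}
\begin{proof}
Deleting columns can only decrease the $r$th singular value, so assume $m=r+1$ and put $L=r(r+1)$. Let $p_1(W,z)$ and $p_2(W,z)$ be the minors of $W+Z(z)$ that omit the last and the first column. For each $z$, they are non-proportional irreducible polynomials in $W\in\C^L$. Their common zeros in $(W,z)$ therefore form a set of dimension at most $L-1$. So, for generic $W$, they have no common root $z$.

If $p_1$ does not depend on $z$, let $p=p_1$. Otherwise let $p$ be the resultant of $p_1,p_2\in\C[W][z]$ with respect to $z$. In both cases $p$ is a nonzero polynomial in $W$ of degree at most $2r^2T$. It vanishes whenever $W+Z(z)$ is rank deficient for some $z$. If $\smin(W+Z(z))<t$, a complex perturbation of $W$ of Frobenius norm less than $t$ produces such a deficiency. Now apply Lemma~\ref{lem:hyper}.
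\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $s=m-r$. We first show that any fixed placement excites randomly rotated delay lines poorly.

\begin{lemma}\label{lem:poor}
There is a constant $c_1>0$ for which the following holds. Let $r\le m\le2r$ and $1\le\lambda\le c_1T$. Put $Q=e^\lambda$ if $s=0$, and $Q=\min\{e^\lambda,(c_1K^2T/\lambda)^{r/s}\}$ otherwise. Fix $B_1\in\R^{d\times m}$ with $\norm{B_1}\le1$, and let $U$ be a uniformly random orthogonal matrix. Then, with probability at least $3/4$,
\[
\smin(\Gamma_T(UA_0U',B_1))\le\gamma:=36K^2T^2/Q .
\]
\end{lemma}
\begin{proof}
\textbf{Part A: reduction to a Gaussian matrix.}
We take $c_1\le1/128$, so that $T\ge128$ and $d\ge64m$. The matrix $U'B_1B_1'U$ is dominated by the orthogonal projection on a uniformly random $m$-dimensional subspace. This projection has the law of the projection $P$ on the range of a $d\times m$ Gaussian matrix $\Omega$, and $P\preceq\Omega\Omega'/\smin(\Omega)^2$.

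The singular values of $\Omega$ lie within $\sqrt m+3\le\sqrt d/2$ of $\sqrt d$, except with probability $2e^{-9/2}<1/16$~\cite{DS}. On that event $\norm{\Omega}\le3\smin(\Omega)$. It therefore suffices to prove that, with probability at least $7/8$,
\begin{equation}\label{eq:g}
g:=\smin(\Gamma_T(A_0,\Omega))\le4K^2T^2\norm{\Omega}^2/Q .
\end{equation}

\noindent\textbf{Part B: growth of the determinant.}
Identify $\xi\in\R^d$ with the vector polynomial $\xi^0+K_0\sum_{k=1}^{T-1}\xi^kz^k$. Then $A_0$ becomes multiplication by $z$ modulo $z^T$, the matrix $B_0$ becomes $I_r$, and $\Omega$ becomes
\[
G(z)=\Omega^0+K_0\sum_{k=1}^{T-1}\Omega^kz^k,
\]
where the blocks $\Omega^k$ are independent $r\times m$ Gaussian matrices.

Let $\varrho^2=e^{-\lambda/T}$ and fix $z$ with $|z|=\varrho$. The entries of $G(z)$ are i.i.d.\ centered Gaussian vectors in $\C=\R^2$, with total variance
\[
\sigma^2=1+K_0^2\sum_{k=1}^{T-1}e^{-\lambda k/T}\ge\frac{K^2T}{32\lambda}.
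\]
For the inequality, keep only the terms with $k\le T/(2\lambda)$. After multiplication by a suitable unimodular number, the real and imaginary parts of $G(z)$ are independent, and the entries of the real part have variance at least $\sigma^2/2$. Lemma~\ref{lem:det}(b) gives $\E(\det GG^*)^{-1/4}\le(2C_0/(m\sigma^2))^{r/4}$.

Average this over the circle, and apply the inequalities of Markov and Jensen. With probability at least $15/16$,
\[
\exp\Big(\avg_{|z|=\varrho}\log\det GG^*\Big)\ge16^{-4}\Big(\frac{m\sigma^2}{2C_0}\Big)^r .
\]
By Lemma~\ref{lem:det}(a), $\det G(0)G(0)^*\le16m^r$ with probability at least $15/16$. So, if $c_1$ is small enough, then with probability at least $7/8$,
\begin{equation}\label{eq:growth}
\avg_{|z|=\varrho}\log\det GG^*-\log\det G(0)G(0)^*\ge r\log\frac{c_1K^2T}{\lambda}>0 .
\end{equation}
The last inequality holds because $\lambda\le c_1T$ and $K\ge2$.

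\noindent\textbf{Part C: from the Gramian to a right inverse.}
Assume~\eqref{eq:growth} and $g>0$. There are matrices $X_k\in\R^{m\times r}$ with $\sum_{k<T}A_0^k\Omega X_k=B_0$, whose vertical stack has norm at most $g^{-1/2}$. The polynomial $X(z)=\sum_{k<T}X_kz^k$ then satisfies $GX\equiv I_r\pmod{z^T}$. On the unit disc,
\[
\norm{G(z)}\,\norm{X(z)}\le\beta:=K_0T\norm{\Omega}g^{-1/2},
\]
and $\beta\ge1$ because $G(0)X(0)=I$. The Schwarz lemma gives $\norm{GX-I}\le2\beta e^{-\lambda/2}$ for $|z|\le\varrho$.

Suppose that $\beta^2<e^\lambda/16$. Then $\hat X=X(GX)^{-1}$ is a holomorphic right inverse of $G$ near this disc, and $\norm{\hat XG}\le2\beta$ on it. Lemma~\ref{lem:obstruction} and~\eqref{eq:growth} imply $s\ge1$ and $4\beta^2\ge(c_1K^2T/\lambda)^{r/s}$. In every case, then, $\beta^2\ge Q/16$, which is~\eqref{eq:g}.
\end{proof}

Next we check that the systems~\eqref{eq:hard} belong to $\CC_n(r,K,T)$. The matrix $A$ is nilpotent, $\norm{A}\le\sqrt2$, and $AH=0$. The controllability matrix $[B_0,\dots,A_0^{T-1}B_0]$ is diagonal, with entries in $[1/K_0,1]$. For $x=(a,b)\in\R^d\times\R^{n-d}$, put $t^2=x'\Gamma_T(A,B_\star)x$. The triangle inequality gives $t\ge\norm{a}/K_0-\norm{b}$. Hence
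\[
\norm{x}^2\le(2K_0^2+1)(t^2+\norm{b}^2)\le K^2\,x'\Gamma_T(A,[B_\star\ H])x .
\]

Now fix a blind procedure that succeeds with $N$ samples. Draw $U$ and $\Theta$ uniformly, independently of each other and of the seed $\omega$. Let $B_1$ consist of the first $d$ rows of $B(\omega)$. Let $v=v(\omega,U)$ be a measurably chosen unit eigenvector of $\Gamma_T(UA_0U',B_1)$ for its least eigenvalue, and let $\mathcal G$ be the event that this eigenvalue is at most $\gamma$. If $r\le m\le2r$, we take $\gamma$ from Lemma~\ref{lem:poor}, so that $\P(\mathcal G)\ge3/4$. If $m<r$, then $[UA_0U'\ B_1]$ has rank at most $d-r+m<d$. In that case we take $\gamma=0$, and $\mathcal G$ always holds.

Let $A^\sharp$ be obtained from $A$ by replacing $\Theta$ with $\Theta^\sharp=\Theta(I-2vv')$. Then $\norm{A-A^\sharp}=2$, and $(\omega,U,\Theta^\sharp)$ has the same law as $(\omega,U,\Theta)$. Given $(\omega,U,\Theta)$, let $p$ and $p^\sharp$ be the failure probabilities under $A$ and $A^\sharp$, and let $\KL$ be the divergence between the two laws of the trajectory. We have $\E p=\E p^\sharp\le\delta$. Since $\epsilon\le1$, no estimate is successful for both systems. Pinsker's inequality therefore gives
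\begin{equation}\label{eq:pinsker}
p+p^\sharp\ge1-\sqrt{\KL/2}.
\end{equation}

Write $x_k=(\xi_k,y_k)$. Given the past, $\xi_{k+1}$ is deterministic and is the same under both systems. The vector $y_{k+1}$ is Gaussian with identity covariance, and its two means are $2|v'\xi_k|$ apart. By the chain rule,
\[
\KL=2\sum_{k<N}\E\big[(v'\xi_k)^2\mid\omega,U,\Theta\big].
\]
Since $A_0^T=0$, we have $\xi_k=\sum_{j<T}(UA_0U')^jB_1u_{k-1-j}$, with $u_i=0$ for $i<0$. On $\mathcal G$, Cauchy--Schwarz gives $(v'\xi_k)^2\le\gamma\sum_{j<T}\norm{u_{k-1-j}}^2$ along every trajectory, however the inputs are chosen. Thus $\E[\mathbf 1_{\mathcal G}\KL]\le2\gamma TN$. Integrating~\eqref{eq:pinsker} over $\mathcal G$, we obtain
\[
\tfrac12\ge2\delta\ge\tfrac34-\sqrt{\gamma TN}.
\]

For $\gamma=0$ this is impossible, which proves (i). Otherwise $N\ge1/(16\gamma T)=Q/(576K^2T^3)$. This proves (iii) with $c=\min\{c_1,1/2304\}$. For (ii), take $\lambda=cT$ and apply the bound to the subclass $\CC_n(r,2,T)$. \qed

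\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}\label{app:upper}

We first recall why Proposition~\ref{prop:ls} holds. Let
\[
\tilde\Gamma_k=\operatorname{diag}\big(\Gamma_k(A,B)/m+\Gamma_k(A,H),\ I_m/m\big).
\]
We use Theorem~2.4 of~\cite{simchowitz}, applied to singular noise as in~\cite[Appendix~F]{TP}; see also~\cite[(9) and (17)]{survey}. It guarantees accuracy $\epsilon$ with probability at least $1-\delta$ when $N\ge\tau$ and
\[
N\ge C\Big(\tau+\frac{M^2}{\epsilon^2\smin(\tilde\Gamma_\tau)}\Big)\Big((n+m)\log\frac{n+m}{\delta}+\log\det(\tilde\Gamma_N\tilde\Gamma_\tau^{-1})\Big).
\]
Following~\cite[Lemma~1]{TP}, split the Schur form of $A$ into a diagonal part of norm at most one and a strictly triangular part of norm at most $M+1$. A product containing $n$ strictly triangular factors vanishes, so
\begin{equation}\label{eq:powers}
\norm{A^k}\le\sum_{j<n}\binom kj(M+1)^j\le(4kM)^n,\qquad k\ge1.
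\end{equation}
Since $\smin(\tilde\Gamma_\tau)\ge\gamma/m$, the log-determinant is at most $Cn^2\log(4NM)+2n\log(m/\gamma)$. Solving for $N$ gives Proposition~\ref{prop:ls}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Theorem~\ref{thm:gramian} with failure probability $\delta/2$. Conditionally on a successful draw of $B$, apply Proposition~\ref{prop:ls} with failure probability $\delta/2$. Both $\tau$ and $\log(1/\gamma)$ are polynomially bounded, because $r/(m-r)\le n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $\nu=r/(m-r)$ when $m>r$. If $\liminf m/r>1$, then $\nu$ is eventually bounded, and Theorem~\ref{thm:upper} gives a polynomial bound. Otherwise there is a subsequence along which either $m\le r$, or $m>r$ and $\nu\to\infty$. Along it, Theorem~\ref{thm:lower} gives a superpolynomial lower bound; in the second case take $\lambda=\sqrt T$. This proves (i).

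For (ii), note that $n=(K^2T)^{\Theta(1)}$. The upper bound then follows from Theorem~\ref{thm:upper}. The lower bound is trivial if $\nu<1$. If $\nu\ge1$, take $\lambda=\nu\log(K^2T)=n^{o(1)}$, which lies in $[1,cT]$ for large $n$. The minimum in Theorem~\ref{thm:lower}(iii) is then $(cK^2T/\lambda)^\nu=(K^2T)^{(1-o(1))\nu}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gramian}}\label{app:gramian}

Let $s=m-r\ge1$. Each occurrence of $\pp$ stands for $(nKT/\delta)^C$, with an absolute constant $C$ that may change between occurrences. We will discard four events, each of probability at most $\delta/4$.

\medskip\noindent\textbf{Part A: the random actuators in terms of the good ones.}
Replace $B_\star$ by an orthonormal basis of an $r$-dimensional space containing its range. This preserves~\eqref{eq:excitable}. Complete it to an orthogonal matrix $[B_\star\ B_\perp]$. Then $\Omega=B_\star W+B_\perp W_\perp$, where $W$ and $W_\perp$ are independent Gaussian matrices.

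By~\eqref{eq:excitable}, the $T$-step controllability matrix has a real right inverse of norm at most $K$. Its blocks $E_k,D_k$ satisfy
\begin{equation}\label{eq:ED}
\sum_{k<T}A^k(B_\star E_k+HD_k)=I_n .
\end{equation}
The polynomials $E(\zeta)=\sum_kE_k\zeta^k$ and $D(\zeta)=\sum_kD_k\zeta^k$ have norm at most $eK\sqrt T$ for $|\zeta|\le e^{1/T}$. Define the $r\times m$ matrix polynomials
\[
F(\zeta)=W+E(\zeta)B_\perp W_\perp,\qquad G(z)=F(e^{1/T}z).
\]
Our aim is a right inverse of $G$ on the disc of radius $\varrho=e^{-1/(2T)}$.

We discard a first event, using Markov's inequality for $\norm{\Omega}$. We discard a second one, using Lemma~\ref{lem:rank} conditionally on $W_\perp$. Outside these events,
\begin{equation}\label{eq:good}
\norm{\Omega}\le\pp,\qquad \norm{G(z)},\norm{\dot G(z)}\le\pp\quad(|z|\le1),\qquad \smin(G(z))\ge1/\pp\quad(z\in\C),
\end{equation}
where $\dot G=dG/dz$. Under~\eqref{eq:good}, the gradient of $\log\det GG^*$ on the unit disc is at most $2r\norm{\dot G}/\smin(G)\le\pp$. So this function is everywhere within one of its value at some point of a deterministic net of $\pp$ points.

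At each net point, the columns of $G$ are i.i.d.\ with second moment matrix at most $9K^2T\,I_r$. By Lemma~\ref{lem:det} and Markov's inequality,
\[
t^{-4}(m/C_0)^r\le\det GG^*\le t\,(9mK^2T)^r
\]
at that point, except with probability $2/t$. Take a union bound with $t=\pp$, and discard this third event. We obtain
\begin{equation}\label{eq:Delta}
\frac{\max_{|z|\le1}\det GG^*}{\min_{|z|\le1}\det GG^*}\le\Delta:=\pp\,(CK^2T)^r .
\end{equation}

\medskip\noindent\textbf{Part B: one good direction in the kernel.}

\begin{lemma}\label{lem:kernel}
Under~\eqref{eq:good} and~\eqref{eq:Delta}, there is an $m\times s$ matrix function $\Psi$, holomorphic near the closed unit disc, such that
\[
G\Psi=0,\qquad \Delta^{-1/(2s)}\le\norm{\Psi(z)}\le1\quad(|z|\le1).
\]
\end{lemma}
\begin{proof}
The matrix $G$ has full row rank at every point of $\C$. By the Smith normal form, it consists of the first $r$ rows of an $m\times m$ matrix polynomial $V$ with $\det V=1$. Let $S$ consist of the last $s$ columns of the polynomial $V^{-1}$. Then $GS=0$. Jacobi's identity for complementary minors, applied to $VV^*$, gives $\det S^*S=\det GG^*$ everywhere.

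On the unit circle, $S^*S$ is a positive definite trigonometric polynomial. By the matrix Fej\'er--Riesz theorem~\cite{rosenblum}, it equals $O^*O$ there, for a matrix polynomial $O$ that is invertible on the closed unit disc. Put $\Psi=SO^{-1}$. It is an isometry on the circle, so $\norm{\Psi}\le1$ on the disc. The maximum principle also gives $|\det O|^2\le\max_{|z|=1}\det GG^*$ on the disc. Hence
\[
\norm{\Psi}^{2s}\ge\det\Psi^*\Psi=\frac{\det GG^*}{|\det O|^2}\ge\frac1\Delta.\qedhere
\]
\end{proof}

Denote the $ms$ entries of $\Psi$ by $f_\alpha$. Then $|f_\alpha|\le1$ and $\sum_\alpha|f_\alpha|^2\ge\Delta^{-1/s}$ on the disc.

\medskip\noindent\textbf{Part C: differentiating the kernel.}
Let $\ell\ge1$ be a deterministic integer, to be fixed in Part~D. Let $\T\in\R^{r\ell\times m\ell}$ be the matrix of multiplication by $G$ modulo $z^\ell$. It is block triangular with diagonal blocks $G(0)$, so it almost surely has full row rank. Let $\Pi=I-\T'(\T\T')^{-1}\T$ be the orthogonal projection on its kernel, and write $\partial_{ij}=\partial/\partial W_{ij}$.

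\begin{lemma}\label{lem:variation}
We have $\E\norm{\partial_{ij}\Pi}\le2rm^2\ell^3$ for all $i,j$.
\end{lemma}
\begin{proof}
Condition on all Gaussian variables except $W_{ij}$. The matrix $\T$ is affine in $W_{ij}$, and almost surely $\det\T\T'$ does not vanish identically. Each entry of $\Pi$ is then a ratio of polynomials in $W_{ij}$ of degree at most $2r\ell$, with values in $[-1,1]$. Unless it is constant, it takes each value at most $2r\ell$ times. So its total variation on $\R$ is at most $4r\ell$. The Gaussian density is less than $1/2$, so the expected modulus of its derivative is at most $2r\ell$. Sum over the $(m\ell)^2$ entries.
\end{proof}

Discarding a fourth event, we may assume that $\norm{\partial_{ij}\Pi}\le\pp\ell^3$ for all $i,j$. The rest of the argument is deterministic.

Suppose that $f_\alpha$ is the $j$th entry of some column of $\Psi$. Let $x$ be the Taylor polynomial of that column of degree less than $\ell$, identified with its coefficient vector. Then $\norm{x}\le1$ by Parseval's identity, and $\T x=0$, so $\Pi x=x$. Differentiate the identity $\T\Pi=0$, and only then apply the result to $x$:
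\[
\T\big(-(\partial_{ij}\Pi)x\big)=(\partial_{ij}\T)x=x_j(z)\,e_i .
\]
Let $X_\alpha$ be the $m\times r$ matrix polynomial whose $i$th column is $-(\partial_{ij}\Pi)x$. We have shown that $GX_\alpha\equiv f_\alpha I_r\pmod{z^\ell}$. Moreover, $\norm{X_\alpha}\le\pp\ell^4$ on the unit disc. By the Schwarz lemma, $R_\alpha=f_\alpha I_r-GX_\alpha$ satisfies
\begin{equation}\label{eq:R}
\norm{R_\alpha(z)}\le\pp\ell^4\varrho^\ell\qquad(|z|\le\varrho).
\end{equation}

\medskip\noindent\textbf{Part D: a holomorphic right inverse.}
The pseudo-inverse $G^\dagger=G^*(GG^*)^{-1}$ is a smooth right inverse of $G$. With $\bar\partial=\partial/\partial\bar z$,
\[
\bar\partial G^\dagger=(I-G^\dagger G)\dot G^*(GG^*)^{-1}.
\]
Hence $G\,\bar\partial G^\dagger=0$. By~\eqref{eq:good}, both $G^\dagger$ and $\bar\partial G^\dagger$ have norm at most $\pp$ on the unit disc.

Put $\varphi_\alpha=\bar f_\alpha/\sum_\mu|f_\mu|^2$. Then $\sum_\alpha f_\alpha\varphi_\alpha=1$ and $|\varphi_\alpha|\le\Delta^{1/(2s)}$. Define the Cauchy transforms
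\[
V_\alpha(z)=\frac1\pi\int_{|w|<1}\frac{\varphi_\alpha(w)\,\bar\partial G^\dagger(w)}{z-w}\,d\mathrm{Area}(w).
\]
They are smooth in the open unit disc, where $\bar\partial V_\alpha=\varphi_\alpha\bar\partial G^\dagger$. The kernel $1/(\pi|z-w|)$ has integral at most $4$, so $\norm{V_\alpha}\le\pp\Delta^{1/(2s)}$. Now set
\[
\tilde X=G^\dagger-\sum_\alpha(f_\alpha I_m-X_\alpha G)V_\alpha .
\]
This function is holomorphic in the open unit disc, because
\[
\bar\partial\tilde X=\bar\partial G^\dagger-\sum_\alpha f_\alpha\varphi_\alpha\,\bar\partial G^\dagger+\sum_\alpha\varphi_\alpha X_\alpha\,G\,\bar\partial G^\dagger=0 .
\]
It satisfies $\norm{\tilde X}\le\pp\ell^4\Delta^{1/(2s)}$ and $G\tilde X=I_r-\sum_\alpha R_\alpha GV_\alpha$. By~\eqref{eq:R},
\[
\norm{G\tilde X-I_r}\le\pp\ell^4\Delta^{1/(2s)}e^{-\ell/(2T)}\qquad(|z|\le\varrho).
\]
The factor $\pp$ here does not depend on $\ell$, and $\log\Delta\le\pp$. So we can fix a deterministic $\ell\le\pp$ for which the right side is at most $1/2$. Then $X=\tilde X(G\tilde X)^{-1}$ is holomorphic near the disc $|z|\le\varrho$, and on this disc
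\begin{equation}\label{eq:X}
GX=I_r,\qquad\norm{X}\le\pp\,(CK^2T)^{r/(2s)} .
\end{equation}

\medskip\noindent\textbf{Part E: back to the Gramian.}
Let $f=\sum_kf_k\zeta^k$ be a matrix function with $n$ rows, holomorphic near the disc $|\zeta|\le e^{1/(2T)}$. Put $\langle f\rangle=\sum_kA^kf_k$. The series converges absolutely by~\eqref{eq:powers}. Rearranging a double series gives $\langle fh\rangle=\langle\langle f\rangle h\rangle$ for every $h$ of compatible size that is holomorphic near the same disc.

Equation~\eqref{eq:ED} says that $\langle B_\star E+HD\rangle=I_n$. With $J=DB_\perp W_\perp$, it follows that $\langle B_\star F+HJ\rangle=\Omega$. Let $Y(\zeta)=X(e^{-1/T}\zeta)E(\zeta)$, so that $FY=E$. Then
\[
\langle\Omega Y\rangle=\langle(B_\star F+HJ)Y\rangle=\langle B_\star E+HJY\rangle=I_n-\langle H(D-JY)\rangle .
\]
In terms of $B=\Omega/\norm{\Omega}$, this reads
\[
\sum_{k\ge0}A^k[B\ H]\,\Phi_k=I_n,\qquad\text{where}\quad \sum_k\Phi_k\zeta^k=\Phi(\zeta)=\begin{bmatrix}\norm{\Omega}\,Y\\ D-JY\end{bmatrix}.
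\]
By~\eqref{eq:good} and~\eqref{eq:X}, we have $\norm{\Phi}\le\beta:=\pp\,(CK^2T)^{r/(2s)}$ for $|\zeta|\le e^{1/(2T)}$. Cauchy's estimate gives $\norm{\Phi_k}\le\beta e^{-k/(2T)}$. By~\eqref{eq:powers}, the terms with $k\ge\tau$ have total norm at most
\[
2M\beta\sum_{k\ge\tau}(4kM)^ne^{-k/(2T)}.
\]
Since $\log\beta\le\pp$, this is at most $1/2$ for some $\tau\le\poly(n,K,T,M,1/\delta)$ that does not depend on $(A,H)$. For every real unit vector $y$, Cauchy--Schwarz and Parseval's identity now give
\[
\frac12\le\Big|\sum_{k<\tau}y'A^k[B\ H]\,\Phi_ky\Big|\le\beta\,\big(y'\Gamma_\tau(A,[B\ H])\,y\big)^{1/2}.
\]
Therefore $\smin(\Gamma_\tau(A,[B\ H]))^{-1}\le4\beta^2\le\pp\,(CK^2T)^{r/s}$ outside the four discarded events. \qed

\end{document}
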